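\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\SE}{\mathrm{SE}(2)}
\newcommand{\Td}{T_{\mathrm{diff}}}
\newcommand{\Tm}{T_{\mathrm{mult}}}
\newcommand{\dm}{d_{\mathrm{mult}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A short proof of the universality \\ of charge-conserving convnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yarotsky's theorem that the maps between spaces of square-integrable planar signals approximable by charge-conserving convnets are precisely the continuous $\SE$-equivariant ones. The model and the notion of approximation are unchanged. There are two main simplifications. First, we apply the Stone--Weierstrass theorem directly on a compact set of signals and integrate the resulting inequality over one angle. This removes the reduction to finite-dimensional $\mathrm{SO}(2)$-modules and the work of converting invariants of these modules back into networks. Second, we treat the pixel as a part of the discrete filter. The continuum limit then follows from one explicit majorant, and holds in operator norm.
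\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

A network that computes on a square grid cannot commute exactly with all rigid motions of the plane. One can still ask that it acquire this symmetry as the grid is refined, and that it be able to approximate every continuous transformation having the symmetry. Yarotsky \cite{yarotsky} constructed a model with both properties, the \emph{charge-conserving convnet}. It smooths the signal, takes finite differences, and multiplies the results according to a selection rule. The main theorem of \cite{yarotsky} (Theorem 4.1 there, Theorem \ref{th:main} below) identifies the limit points of these networks with the continuous maps
\[
f:L^2(\R^2,\R^{d_V})\to L^2(\R^2,\R^{d_U})
\]
that commute with the group $\SE$ of orientation-preserving rigid motions.

Much of the original proof is spent on moving between spaces. Signals are projected to finite-dimensional $\mathrm{SO}(2)$-modules in order to approximate there by invariant polynomials, and these polynomials must then be rewritten in terms of the features that the network computes. Similarly, discrete filters are analyzed with a lattice Fourier transform, which must then be compared with the continuous one. Our aim is to show that neither passage is needed.

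\subsection{Related work}

The closest work is \cite{yarotsky}, which contains the only proof of the theorem known to us. We keep several of its ideas: using the zero-spacing limit of a network as an intermediate approximation, smoothing the output so that it can be evaluated at a point, averaging over rotations, and applying dominated convergence to Fourier symbols. None of its results is assumed.

Applying the Stone--Weierstrass theorem to linear filters that separate a compact set of signals is a classical method of systems theory. We take it from Boyd and Chua \cite{boyd}, who approximate time-invariant operators by linear filters followed by a polynomial; see \cite{sandberg} for multidimensional signals and \cite{wu} for a recent use.

Descriptions of equivariant maps by their values at a base point are developed in general form in \cite{kumagai,sannai}. These papers and \cite{maruyama} prove universality for broad classes of symmetries. They concern other architectures and the supremum norm, and do not contain the theorem considered here.

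Gaussian derivatives as local image descriptors go back at least to Koenderink and van Doorn \cite{koenderink}. Cancelling rotational phases in products is the standard construction of moment invariants \cite{flusser}. Networks based on these ideas include \cite{sangalli,karella,shaska}. Our Lemma \ref{lm:limit} is a form of the local limit theorem for convolution powers, a subject whose history is reviewed in \cite{diaconis}.

\subsection{Contribution of this paper}

We prove the theorem in full, for arbitrary $d_V$ and $d_U$. The argument differs from the original one as follows.
\begin{itemize}
\item Sufficiency is obtained by averaging the single inequality \eqref{eq:key} over an angle. We need no nested modules, projection errors, isotypic decompositions or dual bases, since the approximating polynomial is written in the network's own features from the start.
\item The continuum limit (Lemma \ref{lm:limit}) is obtained from the single bound \eqref{eq:majorant}. It holds in operator norm, so uniform boundedness and uniformity on compact sets require no separate proofs.
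\item Necessity is proved for all rigid motions at once, from the chain rule.
\end{itemize}
Apart from elementary facts about integrals and convolutions, we use Plancherel's theorem and the complex Stone--Weierstrass theorem \cite{folland}. The latter says that an algebra of continuous complex functions on a compact Hausdorff space is uniformly dense in the space of all such functions if it contains the constants, separates points and is closed under conjugation.

\section{Charge-conserving convnets}

Let $V=L^2(\R^2,\R^{d_V})$ and $U=L^2(\R^2,\R^{d_U})$. We write $\|\cdot\|$ for $L^2$ norms, $\Phi_j$ for the components of a signal $\Phi$, and $D_\Lambda$ for the square $[-\Lambda,\Lambda]^2$. Identifying $(x_1,x_2)\in\R^2$ with $z=x_1+ix_2$, we write a motion $\gamma\in\SE$ as
\[
\gamma(z)=\gamma(0)+e^{i\phi}z .
\]
The maps $\Phi\mapsto\Phi\circ\gamma$ preserve the $L^2$ norm, and $\Phi\circ\gamma$ is jointly continuous in $(\Phi,\gamma)$. A map $f:V\to U$ is \emph{$\SE$-equivariant} if $f(\Phi\circ\gamma)=f(\Phi)\circ\gamma$ for all $\Phi$ and $\gamma$.

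Section \ref{sec:prelim} introduces the features, Section \ref{sec:model} describes the model, and Section \ref{sec:main} contains the theorem and its proof.

\subsection{Preliminary considerations}\label{sec:prelim}

\subsubsection{Gaussian derivatives and their charges}

Put $\partial_z=\frac12(\partial_1-i\partial_2)$, $\partial_{\bar z}=\frac12(\partial_1+i\partial_2)$ and $g(x)=\frac1{2\pi}e^{-|x|^2/2}$. For integers $a,b\ge0$ and $1\le j\le d_V$ define the features
\[
J_{abj}\Phi=\partial_z^a\partial_{\bar z}^b(\Phi_j*g)=\Phi_j*k_{ab},\qquad k_{ab}=\partial_z^a\partial_{\bar z}^b g.
\]
They are continuous functions, and $\|J_{abj}\Phi\|_\infty\le\|k_{ab}\|\,\|\Phi\|$ by Cauchy--Schwarz. Since $g$ is radial, $(\Phi_j\circ\gamma)*g=(\Phi_j*g)\circ\gamma$. Hence, by the chain rule,
\begin{equation}\label{eq:chain}
J_{abj}(\Phi\circ\gamma)=e^{i(a-b)\phi}\,(J_{abj}\Phi)\circ\gamma .
\end{equation}

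By a \emph{polynomial} we mean a polynomial $q$ in finitely many of the variables $Z_{abj}$, with coefficients in $\C$ or in $\C^{d_U}$. Substituting $Z_{abj}=J_{abj}\Phi$ gives a function $q(J\Phi)$ on $\R^2$. The \emph{charge} of a monomial is the sum of the numbers $a-b$ over its factors, counted with multiplicity. A polynomial has charge $\mu$ if all its monomials do. By \eqref{eq:chain},
\begin{equation}\label{eq:cov}
q\big(J(\Phi\circ\gamma)\big)=e^{i\mu\phi}\,q(J\Phi)\circ\gamma\qquad\text{if $q$ has charge $\mu$.}
\end{equation}

\subsubsection{Discretized derivatives}

Given a spacing $\lambda>0$, tile the plane by half-open squares of side $\lambda$ (\emph{pixels}) centered at the nodes of $(\lambda\mathbb Z)^2$. Let $P_\lambda$ replace a signal by its mean on each pixel. With $e_1,e_2$ the coordinate vectors, define for functions $u$ on the grid or on the plane
\begin{gather*}
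\delta_lu(x)=\frac{u(x+\lambda e_l)-u(x-\lambda e_l)}{2\lambda},\qquad
\delta_z=\frac{\delta_1-i\delta_2}2,\qquad \delta_{\bar z}=\frac{\delta_1+i\delta_2}2,\\
Su(x)=\frac12u(x)+\frac18\sum_{l=1,2}\big(u(x+\lambda e_l)+u(x-\lambda e_l)\big).
\end{gather*}
These operators commute. The discrete features are
\[
J^\lambda_{abj}\Phi=\delta_z^a\delta_{\bar z}^bS^NP_\lambda\Phi_j,\qquad N=\lceil4/\lambda^2\rceil .
\]
The following lemma is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lm:limit}
For all $a,b,j$ we have $\sup_{\|\Phi\|\le1}\|J^\lambda_{abj}\Phi-J_{abj}\Phi\|_\infty\to0$ as $\lambda\to0$.
\end{lemma}

\subsubsection{Polynomial approximations on compact sets of signals}

\begin{lemma}\label{lm:dense}
Let $K\subset V$ be compact, $F:K\to\R^{d_U}$ continuous, and $\eta>0$. Then some polynomial $q$ satisfies $|F(\Phi)-q(J\Phi)(0)|\le\eta$ for all $\Phi\in K$.
\end{lemma}

\begin{proof}
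We apply the Stone--Weierstrass theorem to each component of $F$. The linear functionals $\Phi\mapsto J_{abj}\Phi(0)$ are continuous, and conjugation permutes them by exchanging $a$ and $b$. It remains to check that they vanish simultaneously only at $\Phi=0$. The function
\[
(\Phi_j*g)(x)=e^{-(x_1^2+x_2^2)/2}\int_{\R^2}e^{x_1y_1+x_2y_2}g(y)\Phi_j(y)\,dy
\]
is entire in $(x_1,x_2)$, because $e^{R|y|}g(y)\Phi_j(y)$ is integrable for every $R$. Its Taylor coefficients at $0$ are linear combinations of the numbers $J_{abj}\Phi(0)$. If these all vanish, then $\Phi_j*g=0$. The Fourier transform of $g$ has no zeros, so $\Phi_j=0$.
\end{proof}

\subsection{The model}\label{sec:model}

We recall the model of \cite[Section 4.2]{yarotsky}. Its parameters are the spacing $\lambda$, the output range $\Lambda$, two depths $\Td,\Tm$, and a width $\dm$.

\paragraph{Initial projection.} The network reads $P_\lambda\Phi$ at the nodes $\lambda m$, $m\in\mathbb Z^2$, with $\|m\|_\infty\le\lfloor\Lambda/\lambda\rfloor+N+\Td$. Each of the next $N+\Td$ layers uses nearest neighbors only and drops the outermost nodes. The values that remain are therefore the same as on the infinite grid.

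\paragraph{Smoothing layers.} The operator $S$ is applied $N$ times.

\paragraph{Differentiation layers.} There are $\C^{d_V}$-valued channels $u_{ab}$, where $u_{ab}$ is assigned the charge $a-b$. At first $u_{00}$ is the smoothed signal and all other channels are zero. Each of the $\Td$ layers replaces $u_{ab}$ by $u_{ab}+\delta_zu_{a-1,b}+\delta_{\bar z}u_{a,b-1}$, terms with a negative index being omitted. By the multinomial theorem, the resulting channels have components
\begin{equation}\label{eq:channels}
c_{ab}J^\lambda_{abj}\Phi,\qquad c_{ab}=\frac{\Td!}{a!\,b!\,(\Td-a-b)!},\qquad a+b\le\Td .
\end{equation}
(In \cite{yarotsky} the channels are labeled by $s=a+b$ and $\mu=a-b$; labels with $s-\mu$ odd carry zero.)

\paragraph{Multiplication layers.} These $\Tm$ layers act at each node separately, with the same weights at all nodes. The inputs $X_{\mu,n}$ of a layer are complex numbers grouped by charge $\mu$, $|\mu|\le\Td$; for the first layer they are the values \eqref{eq:channels}. The outputs are
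\begin{equation}\label{eq:mult}
Y_{\mu,n}=w_n\mathbf 1_{\mu=0}+\sum_{n_1}w'_{\mu,n,n_1}X_{\mu,n_1}
+\sum_{\mu_1+\mu_2=\mu}\ \sum_{n_1,n_2}w''_{\mu_1,\mu_2,n,n_1,n_2}X_{\mu_1,n_1}X_{\mu_2,n_2}
\end{equation}
for $|\mu|\le\Td$ and $1\le n\le\dm$. Each layer has its own complex weights. The last layer returns only $\re Y_{0,n}$, $1\le n\le d_U$.

\medskip
The output is regarded as an element of $U$ that is constant on the remaining pixels and zero elsewhere. Up to a null set these pixels fill $D_{\Lambda(\lambda)}$, where $\Lambda(\lambda)=(\lfloor\Lambda/\lambda\rfloor+\frac12)\lambda$.

\begin{defin}
The map $\widehat f_\lambda:V\to U$ just described is a \textbf{charge-conserving convnet}. The family $(\widehat f_\lambda)_{\lambda>0}$, with the weights and all other parameters held fixed, is a \textbf{multi-resolution convnet} of range $\Lambda$.
\end{defin}

The next lemma is all we need to know about the layers. It is the layerwise generation of polynomials from \cite[Section 4.1.4]{yarotsky}, with the restriction $|\mu|\le\Td$ taken into account.

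\begin{lemma}\label{lm:form}
The multi-resolution convnets of range $\Lambda$ are exactly the families
\[
\widehat f_\lambda(\Phi)=\mathbf 1_{D_{\Lambda(\lambda)}}\re q(J^\lambda\Phi),
\]
where $q$ is a $\C^{d_U}$-valued polynomial of charge $0$. For every bounded $K\subset V$,
\begin{equation}\label{eq:scaling}
\lim_{\lambda\to0}\ \sup_{\Phi\in K}\big\|\widehat f_\lambda(\Phi)-\mathbf 1_{D_\Lambda}\re q(J\Phi)\big\|=0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:channels}, \eqref{eq:mult} and induction, each $Y_{\mu,n}$ is a polynomial of charge $\mu$ in $J^\lambda\Phi$ with coefficients independent of $\lambda$. So every network has the stated form.

Conversely, let $q$ be given. Call the sum of $a+b$ over the factors of a monomial its \emph{order}; it bounds the absolute value of the charge. Choose $T\ge1$ so that all monomials of $q$ have degree and order at most $T$, and put $\Td=T$, $\Tm=T+1$. For $t\le T$ let layer $t$ compute all the finitely many monomials of degree at most $t$ and order at most $T$, each in a channel of its own charge. This is possible for large $\dm$: layer $1$ obtains the constant $1$ and the variables from the first two terms of \eqref{eq:mult}, and each monomial of a later layer is a product of two from the preceding layer. The last layer forms $\re q$.

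Finally, by Lemma \ref{lm:limit} the finitely many features occurring in $q$ converge uniformly in $(\Phi,x)\in K\times\R^2$ to bounded limits. The same is then true of $q(J^\lambda\Phi)(x)$. Since $\Lambda(\lambda)\to\Lambda$, this gives \eqref{eq:scaling}.
\end{proof}

\subsection{The main result}\label{sec:main}

The notion of approximation is that of \cite[Definition 4.2]{yarotsky}.

\begin{defin}\label{def:limit}
A map $f:V\to U$ is a \textbf{limit point of charge-conserving convnets} if, given a compact $K\subset V$ and numbers $\epsilon,\Lambda_0>0$, one can find a multi-resolution convnet of range $\Lambda>\Lambda_0$ with $\sup_{\Phi\in K}\|\widehat f_\lambda(\Phi)-f(\Phi)\|\le\epsilon$ for all small enough $\lambda$.
\end{defin}

\begin{theorem}[Yarotsky]\label{th:main}
The limit points of charge-conserving convnets are precisely the norm-continuous $\SE$-equivariant maps $f:V\to U$.
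\end{theorem}

\begin{proof}\mbox{}

\medskip\noindent
\textbf{Necessity} \emph{(limit points are continuous and equivariant).}
Let $f$ be a limit point. Each network is continuous, being a polynomial in finitely many pixel means. So $f$ is continuous on every compact set, as a uniform limit. A convergent sequence together with its limit is compact, hence $f$ is continuous.

Fix $\Phi\in V$, $\gamma\in\SE$, a disc $B$, and $\epsilon>0$. Apply Definition \ref{def:limit} with $K=\{\Phi,\Phi\circ\gamma\}$ and with $\Lambda_0$ so large that $B\cup\gamma(B)\subset D_{\Lambda_0}$. Letting $\lambda\to0$ in Lemma \ref{lm:form}, we obtain a polynomial $q$ of charge $0$ such that $G(\Psi)=\re q(J\Psi)$ satisfies $\|f(\Psi)-G(\Psi)\|_{L^2(D_{\Lambda_0})}\le\epsilon$ for both $\Psi\in K$. By \eqref{eq:cov}, $G(\Phi\circ\gamma)=G(\Phi)\circ\gamma$. Therefore
\[
\|f(\Phi\circ\gamma)-f(\Phi)\circ\gamma\|_{L^2(B)}
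\le\|f(\Phi\circ\gamma)-G(\Phi\circ\gamma)\|_{L^2(B)}+\|G(\Phi)-f(\Phi)\|_{L^2(\gamma(B))}\le2\epsilon .
\]
As $\epsilon$ and $B$ are arbitrary, $f$ is equivariant.

\medskip\noindent
\textbf{Sufficiency} \emph{(continuous equivariant maps are limit points).}
Let $f$ be continuous and equivariant, and let $K,\epsilon,\Lambda_0$ be given. For $\Psi\in U$ let $A_r\Psi(x)$ be the mean of $\Psi$ over the disc of radius $r$ about $x$. The operators $\mathbf 1_{D_\Lambda}A_r$ have norm at most $1$ and converge strongly to the identity as $r\to0$ and $\Lambda\to\infty$. They therefore converge uniformly on the compact set $f(K)$. Fix $r>0$ and $\Lambda>\Lambda_0$ with
\begin{equation}\label{eq:smooth}
\|\mathbf 1_{D_\Lambda}A_rf(\Phi)-f(\Phi)\|\le\epsilon/3,\qquad\Phi\in K.
\end{equation}

The function $F(\Phi)=A_rf(\Phi)(0)$ is continuous on $V$, and the equivariance of $f$ gives $F(\Phi\circ\gamma)=A_rf(\Phi)(\gamma(0))$. The motions with $\gamma(0)\in D_\Lambda$ form a compact set, so
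\[
K'=\{\Phi\circ\gamma:\ \Phi\in K,\ \gamma(0)\in D_\Lambda\}
\]
is compact. Apply Lemma \ref{lm:dense} to $F$ on $K'$ with $\eta=\epsilon/(6\Lambda)$, and sort the monomials of the resulting polynomial by charge: $q=\sum_\mu q_\mu$. In view of \eqref{eq:cov}, the conclusion of that lemma at the signal $\Phi\circ\gamma$, with $\gamma(z)=x+e^{i\phi}z$, reads
\begin{equation}\label{eq:key}
\Big|A_rf(\Phi)(x)-\sum_\mu e^{i\mu\phi}q_\mu(J\Phi)(x)\Big|\le\frac{\epsilon}{6\Lambda},
\qquad\Phi\in K,\ x\in D_\Lambda,\ \phi\in[0,2\pi].
\end{equation}
Averaging over $\phi$ removes all terms with $\mu\ne0$. Taking real parts and using that $D_\Lambda$ has area $4\Lambda^2$, we get
\begin{equation}\label{eq:poly}
\|\mathbf 1_{D_\Lambda}A_rf(\Phi)-\mathbf 1_{D_\Lambda}\re q_0(J\Phi)\|\le\epsilon/3,\qquad\Phi\in K.
\end{equation}
Let $\widehat f_\lambda$ be the multi-resolution convnet of range $\Lambda$ that Lemma \ref{lm:form} associates with $q_0$. By \eqref{eq:scaling}, \eqref{eq:smooth} and \eqref{eq:poly}, $\sup_{\Phi\in K}\|\widehat f_\lambda(\Phi)-f(\Phi)\|\le\epsilon$ for all small enough $\lambda$.
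\end{proof}

\section{Discussion}

Each part of the architecture has one role in the proof. Smoothing makes the signal analytic without losing information, so that its derivatives at one point determine it. The derivatives $\partial_z,\partial_{\bar z}$ turn rotations into phases. Charge conservation selects the monomials that survive integration over the angle. Averaging over pixels supplies the decay at high frequencies that the periodic symbols of difference operators lack.

Like the original proof, ours is qualitative. The Stone--Weierstrass theorem gives no bound on the degree of $q$ or on the number of derivatives, and so no bound on the size of the network. Such bounds would require quantitative assumptions on $f$ and $K$.

\appendix

\section{Proof of Lemma \ref{lm:limit}}\label{sec:app}

Let $[x]$ be the center of the pixel containing $x$, and let $\chi_\lambda=\lambda^{-2}\mathbf 1_{D_{\lambda/2}}$. Then $P_\lambda\Phi_j(x)=(\Phi_j*\chi_\lambda)([x])$. The operators $\delta_z,\delta_{\bar z},S$ are linear combinations of shifts by grid vectors, and such shifts commute with convolution and with $x\mapsto[x]$. Hence
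\[
J^\lambda_{abj}\Phi(x)=(\Phi_j*k^\lambda_{ab})([x]),\qquad k^\lambda_{ab}=\delta_z^a\delta_{\bar z}^bS^N\chi_\lambda ,
\]
and by Cauchy--Schwarz
\[
\|J^\lambda_{abj}\Phi-J_{abj}\Phi\|_\infty\le\|\Phi\|\Big(\|k^\lambda_{ab}-k_{ab}\|+\sup_{|h|\le\lambda}\|k_{ab}(\cdot+h)-k_{ab}\|\Big).
\]
The supremum tends to $0$ by continuity of translations in $L^2$. It remains to show that $k^\lambda_{ab}\to k_{ab}$ in $L^2$.

Let $\mathcal Fu(p)=\int_{\R^2}u(x)e^{-ip\cdot x}dx$, and for $l=1,2$ put
\[
s_l=\frac{\sin\lambda p_l}{\lambda},\qquad t_l=\frac{2\sin(\lambda p_l/2)}{\lambda},\qquad\text{so that}\quad|s_l|\le|t_l|\le|p_l| .
\]
Under $\mathcal F$, the operator $\delta_l$ becomes multiplication by $is_l$, and $S$ becomes multiplication by $1-\lambda^2|t|^2/8\in[0,1]$, where $t=(t_1,t_2)$. Thus, for $p_1p_2\ne0$,
\[
\mathcal Fk^\lambda_{ab}(p)=\Big(\frac{is_1+s_2}2\Big)^a\Big(\frac{is_1-s_2}2\Big)^b\Big(1-\frac{\lambda^2|t|^2}8\Big)^N\frac{t_1t_2}{p_1p_2},
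\]
the last factor being $\mathcal F\chi_\lambda(p)$. As $\lambda\to0$ we have $s_l,t_l\to p_l$ and $N\lambda^2\to4$, so this expression tends to
\[
\Big(\frac{ip_1+p_2}2\Big)^a\Big(\frac{ip_1-p_2}2\Big)^be^{-|p|^2/2}=\mathcal Fk_{ab}(p).
\]
Moreover, $N\lambda^2\ge4$, and $|t_l|\le|p_l|$ implies $|t_l|/|p_l|\le(1+|t_l|)/(1+|p_l|)$. Therefore
\begin{equation}\label{eq:majorant}
|\mathcal Fk^\lambda_{ab}(p)|\le\frac{|t|^{a+b}e^{-|t|^2/2}(1+|t|)^2}{(1+|p_1|)(1+|p_2|)}\le\frac{C}{(1+|p_1|)(1+|p_2|)},
\end{equation}
where $C$ depends only on $a+b$. The right-hand side belongs to $L^2(\R^2)$. Dominated convergence and Plancherel's theorem now give $\|k^\lambda_{ab}-k_{ab}\|\to0$. \qed

\end{document}
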